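# Landmark and IMU Data Fusion with a Moving Minority of Landmarks: Systematic Convergence Observer for SLAM and the Exact Worst-Case Drift per Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The systematic convergence observer of Hashim and Eltoukhy for Simultaneous Localization and Mapping (SLAM) assumes fixed landmarks and noise-free measurements. This paper keeps its sensors: continuously visible landmarks, two inertial directions, and biased velocities. An unknown and changing set of at most $q<n/2$ of the $n$ landmarks may now move. Velocities are assumed bounded, and landmark and attitude noise bounded and Lipschitz. A finite-dimensional observer is proposed that keeps every output error inside a prescribed funnel, from any initial attitude. Without noise, attitude, velocity bias and map frame converge exponentially if a majority of landmarks eventually rests. With funnels that close, they also converge when all landmarks keep taking turns moving, provided that the number of stops grows subexponentially or landmark accelerations are bounded. When tuned for a landmark noise bound $\bar\varepsilon$ and run at noise level $\varepsilon\le\bar\varepsilon$, the observer drifts asymptotically by at most $2(\bar\varepsilon+\varepsilon)/(\lceil n/2\rceil-q)$ per coordinate for each landmark stop. For odd $n$ and $q\ge1$, this is exactly the least worst-case drift among estimators that have sublinear position error whenever a fixed minority moves under noise $\bar\varepsilon$. The least drift is also determined for even $n$ and for smaller tolerated minorities, where the observer is within a factor of two.

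## I. Introduction

A robot that performs SLAM locates itself relative to landmarks that it is mapping at the same time. If some of them move, their motion can be mistaken for motion of the robot or for bias in its velocity sensors. If each of them moves at some time, no permanent reference remains.

Nonlinear observers for SLAM have been developed on Lie groups [2], with compensation of velocity bias [3], [4]. Prescribed performance functions [5] were brought to SLAM in [6], and Hashim and Eltoukhy [1] combined them with an inertial measurement unit (IMU). Their Theorem 1 assumes at least three fixed landmarks, no noise, and an initial attitude error that is not a half turn. It asserts that the attitude and landmark errors stay in prescribed funnels, and that these errors and the bias error tend to zero. A hybrid observer for global asymptotic convergence was later proposed in [7], and landmark-inertial observers in [8], [9], again for fixed landmarks. Geometric designs that admit moving landmarks measure their velocities [2] or know which landmarks move [10]. Systems that detect moving objects, such as [11], are assessed experimentally.

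The closest guarantees come from resilient estimation, where a correct majority of sensors is the standard condition [12] and medians are a standard tool [13]. Those results use sensors that carry absolute information while they are sound. A landmark that has moved stops at an unknown place and must be mapped again from the current pose estimate, so errors can accumulate. A similar accumulation occurs in fault-tolerant clock synchronization [16]. To the best of my knowledge, its least possible rate in SLAM has not been determined.

Under the boundedness and regularity assumptions of Section III, this paper contributes the following.

1. An observer that enforces the funnels of [1], with bounded corrections, for any $n\ge1$, any initial attitude, and unknown landmark motion.
2. Exponential convergence without noise in three regimes of landmark motion. The first regime contains the setting of [1]. In the other two, no landmark needs to stay fixed.
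3. Explicit drift and bias bounds under noise, when fewer than half of the landmarks move at a time and a bound on the landmark noise is known.
4. The exact least worst-case drift per landmark stop, among estimators that tolerate a fixed moving set of a given size. The observer attains it when $n$ is odd and every minority must be tolerated.

Several ingredients are borrowed. The barrier gain comes from funnel control [17], and the dead zone from adaptive control [18]. The bias filters follow [19], [20], and the treatment of the initial attitude is an error shift in the spirit of [21]. Confining an estimate to the range of the sound values is the validity argument of approximate agreement [14], [15]. The new elements are the median-coupled map dynamics, their drift inequality, and the matching limit on all estimators.

Section II sets the notation, and Section III states the problem. Section IV presents the observer and its guarantees. Section V establishes the worst-case limits, and Section VI concludes.

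## II. Preliminaries of $\mathbb{SLAM}_n(3)$

An element of $\mathbb{SLAM}_n(3)$ consists of an attitude $R\in\mathbb{SO}(3)$, a position $P\in\mathbb R^3$, and landmarks $p_1,\dots,p_n\in\mathbb R^3$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. The standard basis is $u_1,u_2,u_3$, and $x_+=\max\{x,0\}$.

Let $[a]_\times b=a\times b$, and define $\Upsilon$ by $[\Upsilon(A)]_\times=\frac12(A-A^\top)$. Matrices in $\mathbb R^{3\times3}$ carry the inner product $\langle A,B\rangle=\frac12\mathrm{Tr}\{A^\top B\}$ and its norm. For $R\in\mathbb{SO}(3)$, the map $b\mapsto R[b]_\times$ is then an isometry with adjoint $A\mapsto\Upsilon(R^\top A)$. For the difference of two rotations at angle $\theta$, this norm and the operator norm both equal $2\sin(\theta/2)$.

The median $\operatorname{med}_i x_i$ of $n$ real numbers is the $\lceil n/2\rceil$-th smallest. It is applied to vectors componentwise. It is Lipschitz and commutes with translations. It equals one of the $x_i$, at least $\lceil n/2\rceil$ of the $x_i$ are no smaller, and at least $\lceil n/2\rceil$ are no larger.

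Two locally Lipschitz functions of time have equal derivatives almost everywhere (a.e.) on the set where they agree. Hence the derivative of a median, maximum or minimum of finitely many such functions equals a.e. that of any function attaining it.

## III. SLAM Problem with Moving Landmarks

### A. Available Measurements

The velocity $U=[\Omega^\top,V^\top]^\top$ is measured as
$$U_m=U+b_U+n_U,$$
where $b_U=[b_\Omega^\top,b_V^\top]^\top$ is an unknown constant and $n_U=[n_\Omega^\top,n_V^\top]^\top$ is noise.

As in [1], the IMU measures at least two known non-collinear directions. They give an algebraic attitude $R_y\in\mathbb{SO}(3)$, for instance by the TRIAD method [23], and $R_y=R$ when the readings are exact.

Landmark $i$ is measured at all times as $y_i=R^\top(p_i-P)+n_i^y$. Define
$$z_i=R_yy_i=p_i-P+\nu_i,\qquad \nu_i=(R_y-R)y_i+Rn_i^y. \tag{1}$$
Thus $\nu_i$ collects the landmark sensor error and the effect of attitude error.

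### B. True SLAM Kinematics and Error Criteria

The kinematics are
$$\dot R=R[\Omega]_\times,\qquad \dot P=RV,\qquad \dot p_i=R\mathrm v_i .$$
The landmark velocities $\mathrm v_i$, which are zero in [1], are unknown here.

**Assumption 1.** The signals $U$, $n_U$ and $\mathrm v_i$ are measurable and bounded. The signals $R_y$ and $\nu_i$ are Lipschitz on $[0,\infty)$, with $\|R_y-R\|\le\eta$ and $\|\nu_i\|_\infty\le\varepsilon$.

Consequently each $z_i$ is Lipschitz, and $\dot R_y=R_y[\Omega_y]_\times$ with $\|\Omega_y\|\le\bar\omega$ for some $\bar\omega$. The measurements are called *noise-free* if $\eta=\varepsilon=0$ and $n_U=0$.

**Assumption 2.** There are index sets $\mathcal A(t)$, right-continuous in $t$ and changing finitely often on bounded intervals, an integer $q<n/2$, and a locally integrable $\mu\ge0$ such that
$$|\mathcal A(t)|\le q,\qquad \|\dot p_i(t)\|_\infty\le\mu(t)\quad\text{for a.e. } t \text{ and all } i\notin\mathcal A(t).$$

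The main case is $\mu=0$, where the landmarks outside $\mathcal A(t)$ are at rest. A *stop* is the exit of one index from $\mathcal A$. Let $t_1\le t_2\le\cdots$ be the stop times with multiplicity, and let $N(s,t)$ count those in $(s,t]$. Set
$$\kappa=\lceil n/2\rceil-q\ge1.$$
The observer is given none of $\mathcal A$, $q$, $\mu$ and $N$.

**Remark 1.** The condition $q<n/2$ is necessary, by the usual argument [12]. Otherwise, split the landmarks into two groups of size at most $q$, and let $R=I_3$ and $U_m=0$. Suppose that $\dot z_i=0$ in the first group and $\dot z_i=-u_1$ in the second. These data fit $b_V=0$ with the second group moving. They also fit $b_V=-u_1$ with the first group moving.

The errors of [1] are
$$\tilde R=\hat RR^\top,\quad \tilde P=\hat P-\tilde RP,\quad \tilde b_U=b_U-\hat b_U,\quad e_i=\hat p_i-\hat Ry_i-\hat P .$$
Without noise, $e_i=\hat p_i-\tilde Rp_i-\tilde P$. Define also the *frame offset*
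$$D=\hat P-P.$$
A constant offset is unobservable. Its variation over time is the *drift*.

### C. IMU Setup

Let $M=M^\top\succeq0$, with $\mathrm{Tr}\{M\}=3$, be the weighting matrix of the reference directions, as in [1]. Define
$$\mathcal E(S)=\tfrac14\mathrm{Tr}\{(I_3-S)M\},\qquad e_{\tilde R}=\mathcal E(\hat RR_y^\top).$$
For exact IMU readings, $e_{\tilde R}$ is the attitude error of [1].

**Lemma 1.** For rotations $S_1,S_2$, one has $\sqrt{\mathcal E(S_1S_2)}\le\sqrt{\mathcal E(S_1)}+\sqrt{\mathcal E(S_2)}$. For a unit vector $u$, the value $\mathcal E(\exp(\theta[u]_\times))$ is nondecreasing in $\theta\in[0,\pi]$ and is at most $3\theta^2/8$.

*Proof.* The first claim follows from $\mathcal E(S)=\frac14\|(I_3-S)M^{1/2}\|^2$ and $I_3-S_1S_2=(I_3-S_1)+S_1(I_3-S_2)$. For the second, Rodrigues' formula gives the value $\frac12\sin^2(\theta/2)(3-u^\top Mu)$. ∎

## IV. Nonlinear Observer Design with Systematic Convergence

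### A. Systematic Convergence

Let $\star$ stand for $\tilde R$ or for a pair $(i,k)$ with $k\in\{1,2,3\}$. The funnel boundaries are
$$\xi_\star(t)=(\xi_\star^0-\xi_\star^\infty)\exp(-\ell_\star t)+\xi_\star^\infty,\qquad \xi^0_\star\ge\xi_\star^\infty\ge0,\quad \ell_\star>0.$$
The scale factors $\bar\delta_\star=\underline\delta_\star$ of [1] are absorbed into $\xi_\star$. Choose a dead zone $h\ge0$, and require
$$|e_\star(0)|<\xi_\star^0,\qquad \xi^0_{i,k}>h,\qquad \xi_{i,k}^\infty\ge h. \tag{2}$$
Write $\bar\xi(t)=\max_{i,k}\xi_{i,k}(t)$. The corrections use the barrier
$$\psi(x,r)=\frac{x}{1-x/r}\ge x,\qquad 0\le x<r.$$
The next lemma keeps them bounded even when $r\to0$.

**Lemma 2.** Let $r(t)>0$ be continuously differentiable with $|\dot r|\le a_1$. Let $x$ be locally Lipschitz on $[0,T)$ with $0\le x<r$. Suppose that $\dot x\le-k\psi(x,r)+a_2$ a.e. on $\{x>0\}$, where $k,a_2>0$. Then, on $[0,T)$,
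$$\psi(x,r)\le L:=\max\{\psi(x(0),r(0)),\,(a_1+a_2)/k\}.$$

*Proof.* The claim is equivalent to $x\le r_L:=Lr/(r+L)$, which holds at $t=0$. One has $|\dot r_L|\le a_1$. Almost everywhere on $\{x>r_L\}$, therefore, $\dot x-\dot r_L\le-kL+a_2+a_1\le0$. ∎

One further lemma serves both bias estimates. For a gain $\gamma>0$, put
$$\rho=1+\bar\omega/\gamma,\qquad \lambda=\frac{\gamma}{6\rho^2},\qquad K=125\rho^4.$$

**Lemma 3.** Let $G(t)$ be a linear isometry from $\mathbb R^3$ into a Euclidean space, $\bar\omega$-Lipschitz in $t$ for the operator norm. Suppose that $\dot Y=G(v-b)+\dot F$, with $v$ bounded, $b$ constant and $F$ Lipschitz. Let
$$\dot Z=G(v-\hat b)+\gamma(Y-Z),\qquad \dot{\hat b}=-\gamma^2G^*(Y-Z),$$
and set $\chi=(\gamma(Y-Z),\,b-\hat b)$. Then:

(i) $\chi$ is bounded.

(ii) If $F$ converges exponentially, then $\chi\to0$ exponentially.

(iii) If $\|F(t)-F(\tau)\|\le\alpha_0+\alpha_1(t-\tau)$ for all $t\ge\tau\ge s$ and some $s$, then $\limsup_{t\to\infty}\|\chi\|\le K(\lambda\alpha_0+\alpha_1)$.

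*Proof.* Write $\chi=(a,\tilde b)$. Then
$$\dot a=-\gamma a-\gamma G\tilde b+\gamma\dot F,\qquad \dot{\tilde b}=\gamma G^*a.$$
This has the form $\dot\chi=J(t)\chi+\gamma(\dot F,0)$, where $J$ has operator norm at most $2\gamma$.

Let $c=1/(2\rho^2)\le\frac12$ and $\mathcal L=\|\chi\|^2+2c\langle a,G\tilde b\rangle$, so that $\frac12\|\chi\|^2\le\mathcal L\le\frac32\|\chi\|^2$. When $\dot F=0$,
$$\begin{aligned}\dot{\mathcal L}/\gamma&\le-(2-2c)\|a\|^2-2c\|\tilde b\|^2+2c\rho\|a\|\|\tilde b\|\\&\le-(2-2c-c\rho^2)\|a\|^2-c\|\tilde b\|^2\le-c\|\chi\|^2.\end{aligned}$$
The transition matrix $\Phi(t,\tau)$ of $J$ thus has operator norm at most $\sqrt3\exp(-\lambda(t-\tau))$.

In the variation of constants formula, integrate by parts with the primitive $F(\tau)-F(t)$, using $\partial_\tau\Phi=-\Phi J$. This gives
$$\begin{aligned}\|\chi(t)\|\le{}&\sqrt3\exp(-\lambda(t-s))\big(\|\chi(s)\|+\gamma\|F(t)-F(s)\|\big)\\&+2\sqrt3\gamma^2\int_s^t\exp(-\lambda(t-\tau))\|F(t)-F(\tau)\|\,d\tau .\end{aligned}$$
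All three claims follow, since $2\sqrt3(\gamma/\lambda)^2=72\sqrt3\rho^4\le K$. ∎

### B. Nonlinear Observer Design

Fix gains $k_1,k_w,\gamma>0$. The map states $w_i\in\mathbb R^3$ and the position and landmark estimates are given by
$$\begin{cases}\hat P=\operatorname{med}_i\,(w_i-z_i),\\[2pt] \hat p_i=w_i+(\hat R-R_y)y_i,\\[2pt] \dot w_{i,k}=-k_1\operatorname{sgn}(e_{i,k})\,\psi\big((|e_{i,k}|-h)_+,\ \xi_{i,k}-h\big).\end{cases} \tag{3}$$
By construction,
$$e_i=w_i-z_i-\hat P,\qquad \operatorname{med}_i e_i=0. \tag{4}$$

The bias filters, with auxiliary states $Z_R\in\mathbb R^{3\times3}$ and $Z_P\in\mathbb R^3$, are
$$\begin{cases}\dot Z_R=R_y[\Omega_m-\hat b_\Omega]_\times+\gamma(R_y-Z_R),&\dot{\hat b}_\Omega=-\gamma^2\Upsilon\big(R_y^\top(R_y-Z_R)\big),\\[2pt] \dot Z_P=R_y(V_m-\hat b_V)+\gamma(\hat P-Z_P),&\dot{\hat b}_V=-\gamma^2R_y^\top(\hat P-Z_P).\end{cases} \tag{5}$$

For the attitude, choose $\phi_0$ with $\|\phi_0\|\le\pi$ and $\exp([\phi_0]_\times)=\hat R(0)R_y(0)^\top$. Choose $\alpha\in(0,1)$ with $e_{\tilde R}(0)<\alpha^2\xi^0_{\tilde R}$. Let $Q(t)=\exp(\exp(-\beta t)[\phi_0]_\times)$, with $\beta>0$ so large that
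$$\mathcal E(Q(t))\le\alpha^2\xi_{\tilde R}(t)\quad\text{for all }t\ge0. \tag{6}$$
Such a $\beta$ exists, because Lemma 1 gives
$$\mathcal E(Q(t))\le\min\{e_{\tilde R}(0),\,\tfrac{3\pi^2}{8}\exp(-2\beta t)\}.$$
The first term gives (6) on some interval $[0,T_0]$ with $T_0>0$ independent of $\beta$. For large $\beta$, the second term gives (6) on $[T_0,\infty)$, since $\xi_{\tilde R}(t)\ge\xi^0_{\tilde R}\exp(-\ell_{\tilde R}t)$.

Put $\zeta=(1-\alpha)\big(\xi_{\tilde R}/\max\{1,\xi^0_{\tilde R}\}\big)^{1/2}<1$, and define
$$\begin{cases}\hat R=QR_f,\qquad R_f(0)=R_y(0),\\[2pt] \dot R_f=R_f[\Omega_m-\hat b_\Omega-W_\Omega]_\times,\\[2pt] W_\Omega=\dfrac{k_w\phi}{1-\|\phi\|/\zeta},\qquad[\phi]_\times=\log(R_y^\top R_f).\end{cases} \tag{7}$$

The initial values of $\hat R$, $\hat p_i$, $\hat b_U$, $Z_R$ and $Z_P$ are arbitrary, while $\hat P(0)$ is set by (3). The choice of $\phi_0$ is discontinuous at half turns. For this reason, convergence from every attitude does not conflict with the topology of $\mathbb{SO}(3)$.

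**Theorem 1.** Let $n\ge1$, let Assumption 1 hold, and consider the observer (3), (5), (7) with funnels satisfying (2).

**1) Systematic convergence.** A unique solution exists for all $t\ge0$, and $|e_\star(t)|<\xi_\star(t)$ for every $\star$. The signals $\dot w_i$, $\dot{\hat P}$, $W_\Omega$, $\hat b_U$, $Z_R$ and $\hat P-Z_P$ are bounded.

**2) Drift.** Suppose that Assumption 2 holds and $h\ge2\varepsilon$. Put $\Delta=\bar\xi+2\varepsilon$. Then, for all $t\ge s\ge0$,
$$\|D(t)-D(s)\|_\infty\le\Delta(s)+\frac1\kappa\sum_{s<t_l\le t}\Delta(t_l)+\int_s^t\mu . \tag{8}$$

**3) Bias.** In addition to the hypotheses of 2), suppose that $\mu\le\bar\mu$ and $N(s,t)\le N_0+f(t-s)$ for all $t\ge s$. Put $\Delta_\infty=\lim_{t\to\infty}\Delta(t)$ and $\bar d=\eta\sup\|U\|+\sup\|n_U\|$. Then
$$\begin{aligned}\limsup_{t\to\infty}\|\tilde b_\Omega\|&\le K(2\lambda\eta+\bar d),\\ \limsup_{t\to\infty}\|\tilde b_V\|&\le K\Big(\sqrt3\,\Delta_\infty\Big(\lambda+\frac{\lambda N_0+f}{\kappa}\Big)+\sqrt3\,\bar\mu+\bar d\Big).\end{aligned} \tag{9}$$

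**4) Exact convergence.** Let the measurements be noise-free and $h=0$. Suppose that one of the following holds.

- (a) Some set of more than $n/2$ landmarks is at rest from some time on.
- (b) All $\xi^\infty_{i,k}=0$, Assumption 2 holds with $\mu=0$, and $\log(1+N(0,t))=o(t)$.
- (c) All $\xi^\infty_{i,k}=0$, the $\dot p_i$ are Lipschitz, and at each instant more than $n/2$ of them vanish.

Then $\tilde R\to I_3$, $e_{\tilde R}\to0$ and $\tilde b_U\to0$ exponentially, and $D$ and $\tilde P$ converge exponentially to a common constant. Moreover, $e_i\to0$ exponentially for every landmark that eventually rests in case (a), and for every landmark in cases (b) and (c).

*Proof.* The three components of (3) are decoupled. In arguments about the map, fix one component and omit its index.

**Part 1.** On the open set where all $|e_i|<\xi_i$, the equation for $w$ is continuous in $t$ and locally Lipschitz in $w$. Consider its maximal solution. An index $j$ that attains the median has $e_j=0$, and hence $\dot w_j=0$. For a.e. $t$ and such a $j$,
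$$\dot{\hat P}=-\dot z_j,\qquad \dot e_i=\dot w_i+\dot z_j-\dot z_i .$$
The $\dot z_i$ are bounded, so Lemma 2 applies with $x=(|e_i|-h)_+$ and $r=\xi_i-h$. It bounds $\dot w_i$ uniformly and keeps $|e_i|$ away from $\xi_i$ on bounded intervals. The solution is therefore global, and $\hat P$ is Lipschitz.

The filters (5) are instances of Lemma 3. For the first, take $Y=R_y$ and $Gb=R_y[b]_\times$. For the second, take $Y=\hat P$ and $G=R_y$. The respective perturbations are
$$\begin{aligned}F_R&=R_y-R+\int_0^t\big((R-R_y)[\Omega]_\times-R_y[n_\Omega]_\times\big),\\ F_P&=D+\int_0^t\big((R-R_y)V-R_yn_V\big).\end{aligned} \tag{10}$$
Both are Lipschitz, so Lemma 3(i) bounds $\hat b_U$, $Z_R$ and $\hat P-Z_P$.

Now consider the maximal solution of (7) in the region $\theta:=\|\phi\|<\zeta$, where the right-hand side is locally Lipschitz in $R_f$. Differentiating $\mathrm{Tr}\{R_y^\top R_f\}=1+2\cos\theta$ gives, a.e. on $\{\theta>0\}$,
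$$\dot\theta=\frac{\phi^\top}{\theta}(\Omega_m-\hat b_\Omega-\Omega_y-W_\Omega)\le-k_w\psi(\theta,\zeta)+\|\Omega_m-\hat b_\Omega-\Omega_y\|. \tag{11}$$
The last term is bounded, and $|\dot\zeta|\le\ell_{\tilde R}/2$. By Lemma 2, $W_\Omega$ is bounded and the solution is global. Finally, Lemma 1 and (6) give
$$\sqrt{e_{\tilde R}}\le\alpha\sqrt{\xi_{\tilde R}}+\sqrt{3/8}\,\zeta<\sqrt{\xi_{\tilde R}}.$$

**Part 2.** Put $x_i=w_i-p_i$. By (1) and (4),
$$e_i=x_i-\nu_i-D. \tag{12}$$

First suppose that the open interval $(s,t)$ contains at most $\kappa-1$ stops. For $\tau\in[s,t)$, let $\mathcal O(\tau)$ be the set of indices that stay outside $\mathcal A$ throughout $[s,\tau]$. An index outside $\mathcal O(\tau)$ either belongs to $\mathcal A(\tau)$ or has stopped in $(s,\tau]$. There are at most $q+\kappa-1=\lceil n/2\rceil-1$ such indices.

By (4), at least $\lceil n/2\rceil$ indices have $e_j\ge0$, so one of them lies in $\mathcal O(\tau)$. With $H(\tau)=\max_{i\in\mathcal O(\tau)}x_i(\tau)$, equation (12) yields
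$$D(\tau)\le H(\tau)+\varepsilon. \tag{13}$$
If $i$ attains $H$, then (12) and (13) give $e_i\ge-2\varepsilon\ge-h$. By (3), $\dot w_i\le0$. Hence $\dot H\le\mu$ a.e. The set $\mathcal O$ only shrinks, so the finitely many jumps of $H$ are downward.

Part 1 and (12) give $H(s)\le D(s)+\bar\xi(s)+\varepsilon$. Combining these facts with (13) and letting $\tau\uparrow t$ bounds $D(t)-D(s)$ from above. At least $\lceil n/2\rceil$ indices also have $e_j\le0$, so the same argument with the minimum bounds it from below. Thus
$$|D(t)-D(s)|\le\Delta(s)+\int_s^t\mu. \tag{14}$$
This step used Assumption 2 only on $[s,t]$.

In general, let $\tau_1\le\dots\le\tau_N$ be the stops in $(s,t]$. Cut $[s,t]$ at $\tau_\kappa,\tau_{2\kappa},\dots$. The interior of each piece contains at most $\kappa-1$ stops, so (14) applies to it. Since $\Delta$ is nonincreasing,
$$\Delta(\tau_{j\kappa})\le\frac1\kappa\sum_{(j-1)\kappa<l\le j\kappa}\Delta(\tau_l).$$
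Summing over the pieces proves (8).

**Part 3.** Both integrands in (10) have norm at most $\bar d$. Apply Lemma 3(iii) to $F_R$ with $\alpha_0=2\eta$ and $\alpha_1=\bar d$. By (8), it applies to $F_P$ after any time $s$, with
$$\alpha_0=\sqrt3\,\Delta(s)(1+N_0/\kappa),\qquad \alpha_1=\sqrt3\,(\Delta(s)f/\kappa+\bar\mu)+\bar d.$$
Letting $s\to\infty$ gives (9).

**Part 4.** The first task is to show that $D$ converges exponentially.

In case (a), let $\mathcal S$ be the set of all landmarks that eventually rest, and start from a time after which they all do. Let $H_+$ and $H_-$ be the maximum and minimum of $x_i$ over $\mathcal S$. Since $|\mathcal S|>n/2$, (4) and (12) give $H_-\le D\le H_+$. From $h=0$ and $\psi(x,r)\ge x$, it follows that
$$\dot H_+\le-k_1(H_+-D),\qquad \dot H_-\ge k_1(D-H_-)\quad\text{a.e.}$$
The intervals $[H_-,H_+]$ are therefore nested, and their length decays at least at rate $k_1$. Hence $D$ converges exponentially. Also, $|e_i|\le H_+-H_-$ for $i\in\mathcal S$.

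In cases (b) and (c), one has $\Delta(t)=\bar\xi(t)\le\bar\xi(0)\exp(-\ell t)$, where $\ell=\min\ell_{i,k}$. Every $e_i$ then decays exponentially by Part 1.

In case (b), inequality (8) gives
$$\sup_{t\ge s}\|D(t)-D(s)\|_\infty\le\Delta(s)+\sum_{j\ge\lfloor s\rfloor}N(0,j+1)\Delta(j)=O(\exp(-\ell s/2)).$$

In case (c), let $a$ be a Lipschitz constant of the $\dot p_i$. Divide $[j,j+1]$ into $m_j=\lceil\exp(\ell j/2)\rceil$ equal windows. On a window starting at $s$, Assumption 2 holds with the constant set $\mathcal A=\{i:\dot p_i(s)\ne0\}$ and with $\mu(t)=a(t-s)$. By (14), $D$ stays within $\Delta(j)+a/(2m_j^2)$ of $D(s)$ on that window. These bounds sum to $O(\exp(-\ell j/2))$ over the windows of $[j,j+1]$. Hence $D$ converges exponentially.

In all three cases, $F_R=0$ and $F_P=D$, so Lemma 3(ii) gives $\tilde b_U\to0$ exponentially. Inequality (11) now implies $\dot\theta\le-k_w\theta+\|\tilde b_\Omega\|$. Therefore $\tilde R=QR_fR^\top\to I_3$ and $e_{\tilde R}\to0$ exponentially. Finally, $\tilde P=D+(I_3-\tilde R)P$ and $P$ grows at most linearly, so $\tilde P-D\to0$ exponentially. ∎

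**Algorithm 1** (median observer with systematic convergence).

1. Choose the initial estimates, the gains, and a dead zone $h$ of at least twice the landmark noise bound. Choose funnels satisfying (2), and compute $\phi_0$, $\alpha$ and $\beta$.
2. At each time, form $R_y$ and $z_i$, then $\hat P$ and $e_i$ from (3) and (4).
3. Integrate (3), (5) and (7), and output $\hat R$, $\hat P$, $\hat p_i$ and $\hat b_U$.

No measurement is differentiated. One evaluation of the right-hand side takes $O(n)$ operations.

**Remark 2.** The setting of [1, Theorem 1] is case 4(a) with every landmark fixed and $\xi_\star^\infty>0$. There, the transformed errors $\frac12\ln\frac{\xi_\star+e_\star}{\xi_\star-e_\star}$ tend to zero together with $e_\star$. The present observer thus delivers the funnels and all the limits asserted in [1], at exponential rates. It needs only one landmark and excludes no initial attitude.

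**Remark 3.** A new observer is needed, because one moving landmark among five can defeat the observer of [1]. Give that observer equal weights $\alpha_i$, equal funnels, scalar gains and exact initial estimates. Let the robot rest at the origin, with $R=I_3$ and $b_U=0$. Fix four landmarks at $\pm u_2$ and $\pm u_3$, and let $p_5=(1+t)u_1$.

Equation (38) of [1] preserves the relations $\hat R=I_3$, $\hat b_\Omega=0$ and $e_1=\dots=e_4$, with $\hat b_V$ and all $e_i$ parallel to $u_1$. Under these relations, $\sum_i\dot{\hat p}_i$ and $\dot{\hat P}+\hat b_V$ are constant multiples of $\dot{\hat b}_V$. Integration gives, for a constant $c$,
$$\sum_ie_i=c\,\hat b_V+5\int_0^t\hat b_V-t\,u_1 .$$
Bounded errors and $\hat b_V\to0$ are therefore incompatible. This scenario is covered by case 4(a).

## V. Worst-Case Performance Results

This section shows that the coefficient in (8) reflects a limit of the problem itself.

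A *scenario* specifies the trajectories, the bias, the noise and the sets $\mathcal A(t)$. Let $\mathcal C(q,\varepsilon)$ be the class of scenarios satisfying Assumptions 1 and 2 with $\mu=0$, $\eta=0$ and $n_U=0$. An *estimator* is any deterministic causal map from measurements to estimates, with no limit on memory. Its *drift per stop* is
$$\mathcal D(q,\varepsilon)=\sup\ \limsup_{t\to\infty}\frac{\|D(t)-D(0)\|_\infty}{N(0,t)},$$
where the supremum is over the scenarios of $\mathcal C(q,\varepsilon)$ with infinitely many stops.

**Definition 1.** An estimator is *$(\bar q,\bar\varepsilon)$-anchored* if $D(t)=o(t)$ on every scenario of $\mathcal C(\bar q,\bar\varepsilon)$ in which $\mathcal A$ is constant.

This asks only for sublinear position error when $n-\bar q$ landmarks never move.

**Theorem 2.** Let $1\le\bar q<n/2$ be an integer, and let $\bar\varepsilon>0$. For integers $0\le q\le\bar q$ and for $0\le\varepsilon\le\bar\varepsilon$, put
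$$c(q,\varepsilon)=\frac{2(\bar\varepsilon+\varepsilon)}{n-\bar q-q}.$$

**1)** Every $(\bar q,\bar\varepsilon)$-anchored estimator has $\mathcal D(q,\varepsilon)\ge c(q,\varepsilon)$ whenever $q\ge1$.

**2)** There is a single $(\bar q,\bar\varepsilon)$-anchored estimator that satisfies
$$\|D(t)-D(0)\|_\infty\le4\bar\varepsilon+c(q,\varepsilon)N(0,t)$$
on all these classes. Hence $c(q,\varepsilon)$ is the exact optimum for $q\ge1$.

**3)** The observer of Theorem 1 with $h=\xi_{i,k}^\infty=2\bar\varepsilon$ is $(\bar q,\bar\varepsilon)$-anchored. For $q\ge1$ it satisfies
$$\mathcal D(q,\varepsilon)\le\frac{2(\bar\varepsilon+\varepsilon)}{\lceil n/2\rceil-q}\le2c(q,\varepsilon).$$
If $n=2\bar q+1$, it attains $c(q,\varepsilon)$ for all $1\le q\le\bar q$ and $\varepsilon\le\bar\varepsilon$ simultaneously.

*Proof.* **Part 1.** Put $m=n-\bar q-q\ge1$, fix $f>0$, and set $\delta=2(\bar\varepsilon+\varepsilon)f/m$. Let $g$ have period $(m+1)/f$. It rises linearly from $-1$ to $1$ on $[0,1/f]$, and then returns to $-1$ with slope $-2f/m$. Put $g_j(t)=g(t-j/f)$ for $j=0,\dots,m$.

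Consider two scenarios with $R=I_3$ and $U_m=0$. In scenario A, $P=0$ and $b_V=0$. In scenario B, $P=\delta t\,u_1$ and $b_V=-\delta u_1$. The landmarks form three groups. The table lists components along $u_1$, with $p_i$ and $z_i$ measured from arbitrary fixed base points.

| Group | Size | A: $p_i$ | A: $\nu_i$ | B: $p_i$ | B: $\nu_i$ | $z_i$ in both |
|---|---|---|---|---|---|---|
| 1 | $\bar q$ | $-\delta t$ | $0$ | $0$ | $0$ | $-\delta t$ |
| 2 | $q-1$ | $0$ | $0$ | $\delta t$ | $0$ | $0$ |
| 3 | $m+1$ | $0$ | $\bar\varepsilon g_j$ | $\delta t+(\bar\varepsilon+\varepsilon)g_j$ | $-\varepsilon g_j$ | $\bar\varepsilon g_j$ |

Only group 1 moves in A, so A belongs to $\mathcal C(\bar q,\bar\varepsilon)$ with constant $\mathcal A$.

In B, the choice of $\delta$ makes member $j$ of group 3 rest whenever $g_j$ decreases. Exactly one $g_j$ increases at a time. Hence B belongs to $\mathcal C(q,\varepsilon)$, with one stop at each positive multiple of $1/f$.

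The two scenarios have identical measurements. Anchoring in A forces $\hat P(t)=o(t)$. In B this means $\|D(t)-D(0)\|_\infty=\delta t+o(t)$, while $N(0,t)=\lfloor ft\rfloor$. The ratio tends to $\delta/f=c(q,\varepsilon)$.

**Part 2.** The construction is a penalized form of set-membership estimation [22]. Label each scenario $\sigma$ with a pair $q_\sigma\le\bar q$, $\varepsilon_\sigma\le\bar\varepsilon$ such that $\sigma\in\mathcal C(q_\sigma,\varepsilon_\sigma)$. Different labels count as different scenarios. For a fixed time $t$ and a fixed component, put
$$L_\sigma=P^\sigma(t)-P^\sigma(0),\qquad r_\sigma=2\bar\varepsilon+c(q_\sigma,\varepsilon_\sigma)N_\sigma,\qquad N_\sigma=N^\sigma(0,t).$$

Suppose that $\sigma$ and $\sigma'$ give the same measurements on $[0,t]$, and let $m'=n-q_\sigma-q_{\sigma'}\ge1$. Merge their lists of stops, and cut $[0,t]$ at every $m'$-th entry. This gives at most $1+(N_\sigma+N_{\sigma'})/m'$ pieces.

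A landmark that lies in either moving set during the interior of a piece either stops in that interior or is still in the set just before the piece ends. There are at most $(m'-1)+q_\sigma+q_{\sigma'}=n-1$ such landmarks. Some landmark therefore rests throughout the piece in both scenarios. By (1), $P^\sigma-P^{\sigma'}$ changes over the piece by at most $2(\varepsilon_\sigma+\varepsilon_{\sigma'})$. Summing gives
$$|L_\sigma-L_{\sigma'}|\le2(\varepsilon_\sigma+\varepsilon_{\sigma'})\Big(1+\frac{N_\sigma+N_{\sigma'}}{m'}\Big)\le r_\sigma+r_{\sigma'}. \tag{15}$$
The last step holds because $2(\varepsilon_\sigma+\varepsilon_{\sigma'})/m'$ is at most each of $c(q_\sigma,\varepsilon_\sigma)$ and $c(q_{\sigma'},\varepsilon_{\sigma'})$.

Define this component of $\hat P(t)$ as $\sup_{\sigma'}(L_{\sigma'}-r_{\sigma'})$, taken over all labelled scenarios consistent with the measurements on $[0,t]$. Let $\sigma$ be the true scenario. The supremum is at least $L_\sigma-r_\sigma$, and by (15) it is at most $L_\sigma+r_\sigma$. Thus $|D(t)+P^\sigma(0)|\le r_\sigma$. Using this at times $t$ and $0$ proves the stated bound. With no stops, $D$ is bounded, so the estimator is anchored.

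**Part 3.** With no stops, (8) shows that $D$ is bounded, which gives anchoring. With infinitely many stops, $t_l\to\infty$ and $\Delta(t_l)\to2(\bar\varepsilon+\varepsilon)$. Dividing (8) by $N(0,t)$ gives the first inequality. The second follows from $n-\bar q-q\le n-2q\le2\kappa$. If $n=2\bar q+1$, then $\kappa=n-\bar q-q$, and Part 1 gives equality. ∎

**Remark 4.** The dead zone cannot be narrowed. Let $n=2\bar q+1\ge3$ and $h=\xi_{i,k}^\infty<2\bar\varepsilon$. Then (8) gives $\mathcal D(1,0)\le h/\bar q<c(1,0)$. By Theorem 2, this tuning is not $(\bar q,\bar\varepsilon)$-anchored.

The bias bound also has the best possible order.

**Corollary 1.** Let $1\le q<n/2$, $\varepsilon,f>0$ and $\bar\omega\ge0$. Consider the scenarios of $\mathcal C(q,\varepsilon)$ with $\|\Omega\|\le\bar\omega$ and $N(s,t)\le1+f(t-s)$. For every estimator, one of them has
$$\limsup_{t\to\infty}\|\tilde b_V\|\ge\tfrac12\,\varepsilon\,(\bar\omega+f/\kappa).$$
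On all of them, the observer with $h=\xi_{i,k}^\infty=2\varepsilon$ and $\gamma=\bar\omega+f/\kappa$ has $\limsup\|\tilde b_V\|\le C\varepsilon(\bar\omega+f/\kappa)$, for an absolute constant $C$.

*Proof.* For the upper bound, use (9) with $\rho\le2$, $\lambda\le\gamma/6$, $N_0=1$ and $\Delta_\infty=4\varepsilon$.

For the lower bound, take scenarios A and B with $\bar q=q$ and $\bar\varepsilon=\varepsilon$. Their biases differ by $\delta$. In one of them the limiting error is therefore at least $\delta/2=2\varepsilon f/(n-2q)\ge\varepsilon f/\kappa$.

Next, fix all landmarks and let $R=\exp(\bar\omega t[u_3]_\times)$. Set $P=\pm\varepsilon Ru_1$, $b_V=\mp\varepsilon\bar\omega u_2$ and $\nu_i=P$. Both signs give $V_m=0$ and $z_i=p_i$, so for one of them the limiting error is at least $\varepsilon\bar\omega$. The larger of the two lower bounds is at least their mean. ∎

## VI. Conclusion

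Systematic convergence in landmark and IMU SLAM does not require a fixed map. A median position estimate, combined with a funnel correction and a dead zone, tolerates a changing minority of moving landmarks. It converges exponentially in the three noise-free regimes of Theorem 1. Under noise, the least drift per stop among anchored estimators is exactly $2(\bar\varepsilon+\varepsilon)/(n-\bar q-q)$. The proposed observer attains this value when $n=2\bar q+1$ and is otherwise within a factor of two.

The results are theoretical, and they assume continuous visibility, known landmark identities and an attitude reference from the IMU. For $n>2\bar q+1$, the optimal estimator of Theorem 2 stores the whole measurement history. Whether a finite-dimensional observer can match it remains open.
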